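# Polynomially many patterns describe the Symmetric Weight Matrix Knapsack polytope for a fixed group size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integer hull of $N$ identical groups, each set to one of $M+1$ levels, under a convex constraint on the number of groups at each level. The Symmetric Weight Matrix Knapsack Problem (SMKP) is the case of one capacity constraint. Every face is shown to be defined by an inequality in which the groups receive at most $2^{(1+o(1))M^2}$ different coefficient vectors. For fixed $M$, the polytope has polynomially many faces up to permutation of the groups, and a complete list of patterns can be computed in polynomial time. The worst-case degree of this polynomial is $2^{\Theta(M^2)}$, already for the facets of the (SMKP) with weights depending on $N$. For fixed positive integer weights the number of facet orbits is $O(N^{M-1})$, and unit weights attain this order. Without convexity, no polynomial bound holds for $M=10$. The polynomial bound extends to identical bounded mixed-integer groups when the rational group data and the linking matrix are fixed.

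## 1 Introduction

Take $N$ groups, each of which is set to one level in $J=\{0,\dots,M\}$. In every group, level $j$ has weight $W_j=w_1+\dots+w_j$, where the $w_j$ are non-negative. The total weight may not exceed a capacity $C$. Maximizing a value that depends on both the group and the level is the Symmetric Weight Matrix Knapsack Problem (SMKP). Heintzmann, Bendotti and Rottner [12] introduced it as the core of the Hydro Unit Commitment problem.

Permuting the groups maps the (SMKP) polytope to itself, so its facets come in orbits. In [12] an orbit of inequalities with 0-1 coefficients is stored as a single *pattern*. Their Branch & Cut scheme first generates some patterns and then separates each of them by solving a matching problem. They leave open the study of inequalities with larger coefficients, and the extension of the scheme to other symmetric problems.

Both questions depend on how many patterns a complete description needs. With 0-1 coefficients, a group has only $2^M$ possible coefficient vectors, so there are polynomially many patterns for fixed $M$. With arbitrary coefficients, every group might need its own vector, and the number of orbits might be exponential in $N$.

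The main result of this paper is that this cannot happen when the groups are linked by a convex constraint on the number of groups at each level. The bound does not depend on the number of linking inequalities or on their coefficients. The growth rate is also determined, as summarized in **Table 1**.

| Linking constraint | Worst-case number of facet orbits, $M$ fixed, $N\to\infty$ | Result |
|---|---|---|
| Capacity, fixed positive integer weights | $\Theta(N^{M-1})$ | Theorem 7 |
| Capacity with arbitrary weights, or any convex constraint | $N^{2^{\Theta(M^2)}}$ | Theorems 1 and 5 |
| Non-convex constraint, $M=10$ | superpolynomial | Theorem 6 |

Table 1: Number of patterns in a complete description

**Section 2** defines the polytopes and reviews related results. **Section 3** proves the upper bound and extends it to mixed-integer groups. **Section 4** derives an exact two-phase scheme. **Section 5** proves the lower bounds and treats fixed weights. **Section 6** concludes.

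## 2 Polytopes with identical groups

### 2.1 The polytope $P(N,K)$

A *configuration* gives a level $j_i\in J$ to each group $i$. It is encoded by $z_1,\dots,z_N\in\{0,1\}^M$, with $z_{ij}=1$ if and only if $j_i=j$. We write $z_{i0}=1-\sum_{j\ge1}z_{ij}$. The *type* of the configuration is $y(z)=\sum_i z_i\in\mathbb Z^M$. For a set $K\subseteq\mathbb R^M$, let

$$P(N,K)=\operatorname{conv}\{z \text{ a configuration}: y(z)\in K\}.$$

The (SMKP) polytope, in the multiple choice formulation of [12], corresponds to $K=\{y:W\cdot y\le C\}$. The incremental formulation is obtained by applying the same invertible linear map to every group, so all results hold for it as well.

Two faces are in the same *orbit* if a permutation of the groups maps one to the other.

### 2.2 Related polytopes

For $M=1$ and arbitrary $K$, a complete description is known from the study of cardinality homogeneous set systems [11]. For the 0-1 knapsack with a fixed number of different weights, Hojny and Roy [13] show that the lifted cover inequalities form polynomially many symmetry classes, and they separate each class by sorting. Their result concerns one family of facets. Chen and Zhu [4] recognize knapsack facets in polynomial time when the number of distinct coefficients is fixed in advance. In $N$-fold integer programming, bounded Graver complexity [5] controls the edge directions of integer hulls with fixed blocks. The present paper concerns their facets.

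For fixed $M$, a disjunction over the types gives an extended formulation of polynomial size [1]. Polynomial-time separation is therefore already known. This argument does not bound the number of orbits, since it also applies to the polytopes of **Theorem 6**.

### 2.3 Preliminary results

Three published results are used.

- **(R1)** If finitely many convex subsets of $\mathbb R^M$ have no common integer point, then some $2^M$ or fewer of them have none (Doignon [7]; see also [3, 15]).
- **(R2)** An arrangement of $H$ hyperplanes in $\mathbb R^M$ has at most $\sum_{s=0}^M2^s\binom Hs$ cells, counting all dimensions [8].
- **(R3)** For each rational matrix $B$ there is an integer matrix $B'$ such that, for every $b$, the integer hull of $\{x:Bx\le b\}$ equals $\{x:B'x\le b'\}$ for some $b'$ (Wolsey [17]; [16, Theorem 17.4]).

We also use the standard fact that each facet of a face $F$ of a polytope is the intersection of $F$ with a facet of that polytope.

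## 3 Patterns with arbitrary coefficients

Throughout this section $K$ is convex, and $Y$ is the set of types of feasible configurations. Convexity is used only through the identity $Y=\operatorname{conv}(Y)\cap\mathbb Z^M$.

### 3.1 Definitions

**Definition 1** (Pattern). In an inequality $a\cdot z=\sum_ia_i\cdot z_i\le b$, the vector $a_i\in\mathbb R^M$ is the *row* of group $i$, and $a_{i0}=0$. The *pattern* of the inequality is the multiset of its rows together with $b$. The *inequalities of a pattern* are obtained by assigning its rows to the groups in every possible way.

**Definition 2** (Price, demand set). A *price* is a vector $\lambda\in\mathbb R^M$, with $\lambda_0=0$. For a row $\alpha$, let $\varphi_\lambda(\alpha)=\max_{j\in J}(\alpha_j-\lambda_j)$. The *demand set* $D_\lambda(\alpha)$ is the set of levels attaining this maximum. For a given inequality, let

$$\ell_\lambda(y)=\lambda\cdot y+\sum_i\varphi_\lambda(a_i).$$

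Every configuration satisfies

$$a\cdot z\le\ell_\lambda(y(z)),\quad\text{with equality if and only if } j_i\in D_\lambda(a_i)\text{ for all } i. \tag{1}$$

### 3.2 Price certificates

The following lemma is a certificate of the kind used in duality for mixed-integer convex minimization [2].

**Lemma 1** (Few prices). *If $a\cdot z\le b$ is valid for $P(N,K)$, there is a set $\Lambda$ of at most $2^M$ prices such that every $y\in Y$ satisfies $\ell_\lambda(y)\le b$ for some $\lambda\in\Lambda$.*

*Proof.* Maximizing $a\cdot z$ over the configurations of a given type $y\in Y$ is a transportation problem. By total unimodularity and duality, its value is $\min_\lambda\ell_\lambda(y)$. Hence some price $\lambda(y)$ has $\ell_{\lambda(y)}(y)\le b$.

Consider the convex sets $\{v\in\operatorname{conv}(Y):\ell_{\lambda(y)}(v)>b\}$ for $y\in Y$. A common integer point would belong to $Y$, and would be missing from its own set. So there is none. By (R1), at most $2^M$ of these sets already have no common integer point, and their prices form $\Lambda$. ∎

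**Definition 3** (Signature). The *signature* of group $i$ is the tuple $(D_\lambda(a_i))_{\lambda\in\Lambda}$.

Signatures are the combinatorial types of tropical convexity [6].

**Example 1.** Let $N=4$, $W=(3,7,9)$ and $C=9$, as in [12]. One facet has three rows $(0,1,1)$, one row $(1,1,1)$, and $b=1$. The price $(0,1,1)$ gives $\ell(y)=y_2+y_3+1$ and covers the types $(t,0,0)$. The price $(1,1,1)$ gives $\ell(y)=y_1+y_2+y_3$ and covers the remaining types $(0,1,0)$ and $(0,0,1)$. The two signatures are $(J,\{0,2,3\})$ and $(\{1\},J)$.

**Property 1** (Tight configurations). *Let $Y_\lambda=\{y\in Y:\ell_\lambda(y)=b\}$. A feasible configuration satisfies $a\cdot z=b$ if and only if, for some $\lambda\in\Lambda$, its type is in $Y_\lambda$ and $j_i\in D_\lambda(a_i)$ for all $i$.*

*Proof.* Sufficiency follows from (1). Conversely, let $z$ be tight and take $\lambda\in\Lambda$ with $\ell_\lambda(y(z))\le b$. Then $b=a\cdot z\le\ell_\lambda(y(z))\le b$, so equality holds in (1). ∎

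### 3.3 Upper bound on the number of orbits

Let $T_M=(3(M+1)2^M)^M$ and $E_M=(M+3)2^MT_M$. Both are $2^{(1+o(1))M^2}$.

**Theorem 1.** *Let $K\subseteq\mathbb R^M$ be convex.*

1. *For every face of $P(N,K)$, the groups can be split into at most $T_M$ classes such that all permutations within the classes preserve the face.*
2. *Every face is defined by an inequality with at most $T_M$ different rows.*
3. *There are at most $(N+2)^{E_M}$ orbits of faces, of all dimensions together.*

*Proof.* Let $a\cdot z\le b$ define the face $F$, and take $\Lambda$ from **Lemma 1**. Repeating prices if necessary, assume $|\Lambda|=2^M$.

The signature of a row $\alpha$ is determined by the signs of $\alpha_j-\alpha_l-\lambda_j+\lambda_l$, for $j<l$ in $J$ and $\lambda\in\Lambda$. These functions define $H=\binom{M+1}22^M$ hyperplanes of $\mathbb R^M$. By (R2), the number of signatures is at most $(2eH/M)^M\le T_M$.

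Put groups with equal signatures in the same class. Exchanging two groups of a class preserves the condition of **Property 1**. This proves 1.

Average the inequality over all permutations within the classes. Each term of the average is valid and defines $F$. So the average defines $F$, and its rows are constant on each class. This proves 2.

By **Property 1**, the orbit of $F$ is determined by three pieces of data:

- a list of at most $T_M$ signatures, with at most $2^{(M+1)2^MT_M}$ choices;
- the number of groups with each signature, with at most $(N+1)^{T_M}$ choices;
- the sets $Y_\lambda$.

Each $Y_\lambda$ is the intersection of $Y$ with the affine hull of at most $M+1$ points of $Y$. It therefore has at most $(|Y|+1)^{M+1}\le(N+2)^{M(M+1)}$ possible values. Since $M(M+1)\le T_M$, the product of these bounds is at most $(N+2)^{E_M}$. ∎

If $P(N,K)$ is full-dimensional, facet inequalities are unique up to scaling. In that case *every* facet-defining inequality has at most $T_M$ different rows.

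### 3.4 Mixed-integer groups

Generating units usually have continuous variables as well as discrete ones. The feasible set of a bounded rational mixed-integer group is a finite union of rational polytopes.

**Theorem 2.** *Fix a finite union $S\subset\mathbb R^d$ of rational polytopes and a matrix $A\in\mathbb Z^{r\times d}$. There are constants $T$ and $E$ such that, for all $N$ and all $b\in\mathbb R^r$, the polytope*

$$Q=\operatorname{conv}\Big\{(x_1,\dots,x_N)\in S^N: A\sum_ix_i\le b\Big\}$$

*has at most $(N+2)^E$ orbits of faces, and each face is defined by an inequality with at most $T$ different rows.*

*Proof.* Let $q$ be a common denominator of the vertices of the polytopes forming $S$. A vertex $x$ of $Q$ is a vertex of the intersection of a product of these polytopes with $r$ half-spaces. Its minimal face in the product has dimension at most $r$. Hence the set $I$ of groups that are not at a vertex of their polytope has at most $r$ elements.

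The tuple $(x_i)_{i\in I}$ is determined by the minimal faces containing its members, the set of tight linking rows, and the values of $A\sum_{i\in I}x_i$ on those rows. The value on row $h$ lies in $b_h+q^{-1}\mathbb Z$ and in an interval independent of $N$ and $b$. So there is $M=M(S,A)$ with the following property. For each $b$, some points $s_0,\dots,s_M\in S$ include every component $x_i$ of every vertex of $Q$.

Let $K=\{y:A(Ns_0+\sum_jy_j(s_j-s_0))\le b\}$. Sending level $j$ to $s_j$ maps $P(N,K)$ affinely onto $Q$ and commutes with permutations. Distinct faces of $Q$ have distinct faces as preimages, so parts 1 and 3 of **Theorem 1** pass to $Q$. Part 2 follows by averaging, as before. ∎

## 4 Algorithms

### 4.1 Pattern generation

Write $T=T_M$. For a decomposition $N=N_1+\dots+N_T$ into non-negative integers, split the groups into classes of these sizes and add up the vectors $z_i$ in each class. The image of $P(N,K)$ is the *aggregated polytope*

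$$\operatorname{conv}\Big\{\bar z\in\mathbb Z_{\ge0}^{T\times M}:\ \sum_j\bar z_{sj}\le N_s\ \ \forall s,\quad \sum_s\bar z_s\in K\Big\}. \tag{2}$$

An inequality valid for (2) gives a valid pattern, in which the coefficient vector of $\bar z_s$ is repeated $N_s$ times.

**Algorithm 1** (Generating a complete list of patterns). For every decomposition of $N$, list the integer points in (2), compute a linear description of their convex hull, and output the corresponding patterns. Equations are written as pairs of inequalities.

**Theorem 3.** *Fix $M$ and let $K$ be convex. Given the feasible types, **Algorithm 1** runs in time polynomial in $N$, and the inequalities of its patterns describe $P(N,K)$.*

*Proof.* There are at most $(N+1)^T$ decompositions. Each requires the convex hull of at most $(N+1)^{TM}$ points in the fixed dimension $TM$.

Any valid inequality with at most $T$ different rows comes from an inequality valid for some aggregated polytope, so the output implies it. By **Theorem 1**, this covers an inequality for every facet.

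It remains to treat the affine hull. Suppose $a\cdot z=b$ holds on $P(N,K)$. By symmetry, so does $\bar a\cdot y(z)=b$, where $\bar a$ is the average row. So does $(a_i-a_l)\cdot(z_p-z_{p'})=0$, for all groups $i,l,p,p'$. These equations have at most three different rows. Together they imply $a\cdot z=b$, because they give $\sum_i(a_i-\bar a)\cdot z_i=\sum_i(a_i-\bar a)\cdot z_1=0$. ∎

When the linking matrix is fixed, one finite set of rows serves all instances.

**Theorem 4.** *For each integer matrix $A$ with $M$ columns there is a finite set $\mathcal A\subset\mathbb Z^M$ such that, for all $N$ and $b$, the polytope $P(N,\{y:Ay\le b\})$ is described by inequalities whose rows all belong to $\mathcal A$.*

*Proof.* The polytopes (2) are integer hulls of systems with one common matrix. Only the right-hand sides $N_s$ and $b$ vary. Apply (R3) and **Theorem 3**. ∎

### 4.2 Exact two-phase scheme

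The first phase is **Algorithm 1**. The second phase is the separation procedure of [12]. Given a point $\tilde z$ and a pattern with rows $\alpha_1,\dots,\alpha_N$, solve the assignment problem with profits $\alpha_l\cdot\tilde z_i$ [14]. This finds a most violated inequality of the pattern.

By **Theorem 3**, some pattern gives a violated inequality whenever $\tilde z\notin P(N,K)$. For fixed $M$, the scheme therefore separates the integer hull exactly, using polynomially many assignment problems.

## 5 Growth of the number of facet orbits

The lower bound has two ingredients. A few levels can force exponentially many different coefficients on one further level. That level can then be copied into mutually exclusive modes, and the coefficients of each mode can be permuted independently.

### 5.1 A polytope with exclusive modes

Fix positive integers $m,\mu,d,U$ and $R\ge3$. Let $v(0),\dots,v(R-1)\in\{0,\dots,U\}^d$ be points such that $u^2$ is an affine function of $v(u)$.

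There are $3m+d+1$ levels. One is *idle*. Each *mode* $g\le m$ has levels $(g,\mathrm{off})$ and $(g,\mathrm{on})$ and a *selector* level. There are also $d$ *counter* levels.

There are $2\mu R$ *main* groups and $N_{\rm aux}$ *auxiliary* groups. One auxiliary group is attached to each selector and $U$ are attached to each counter. An attached group is either idle or *active*, that is, at its own level. Any further auxiliary groups are always idle.

**Definition 4** (Admissible configuration). A configuration is *admissible* if, for some mode $g$ and some $u\in\{0,\dots,R-1\}$:

- all main groups are in mode $g$, and exactly $(2u+1)\mu$ of them are on;
- the selector of mode $g$ is the only active selector;
- counter $h$ has exactly $v_h(u)$ active groups, for each $h\le d$.

Let $F$ be the convex hull of the admissible configurations.

For an affine function $f$, let $c_i^g(f)$ be the change in $f$ when main group $i$ passes from $(g,\mathrm{off})$ to $(g,\mathrm{on})$. The difference $c_i^g-c_l^g$ is a difference of values of $f$ at two admissible configurations. It thus depends only on the restriction of $f$ to $F$. Put $\rho=\lceil(R-2)/(2d)\rceil$.

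**Lemma 2** (A facet with many coefficients). *$F$ has a facet $f\ge0$ such that, in every mode $g$, the numbers $c_i^g(f)$ take between $\rho$ and $R$ different values, each on at least $2\mu$ groups.*

*Proof.* Split the main groups into blocks $0,\dots,R-1$ of size $2\mu$, and let $s(i)$ be the block of group $i$. The function

$$f^*=\sum_{i\text{ on}}s(i)-\mu u^2$$

is affine on $F$. The cheapest way to turn on $(2u+1)\mu$ groups is to take all blocks below $u$ and half of block $u$. It costs $\mu u(u-1)+\mu u=\mu u^2$. So $f^*\ge0$ on $F$, with equality exactly on the set $G$ of these cheapest configurations. On $F$, the function $f^*$ is therefore a positive combination of facet-defining functions, all of which vanish on $G$.

Let $f$ be one of them. Any half of block $u$ may be chosen in $G$, so $c_i^g(f)$ depends only on the block of $i$. Denote it by $c_s^g$. Start from a point of $G$ with $u=s$, turn off a group of block $s$, and turn on a group of block $s+1$. Since $f\ge0$, this shows $c^g_s\le c^g_{s+1}$.

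Now fix $g$ and $u$, and average the equation $f=0$ over the choices of active counter groups. This gives

$$2\mu\sum_{s<u}c_s^g+\mu c_u^g=\kappa_g+\theta\cdot v(u),$$

where $\kappa_g$ does not depend on $u$, and $\theta\in\mathbb R^d$ depends on neither $g$ nor $u$. Taking second differences in $u$ yields

$$c^g_{u+2}-c^g_u=\mu^{-1}\,\theta\cdot\big(v(u+2)-2v(u+1)+v(u)\big),\qquad 0\le u\le R-3.$$

Hence the vector $\sigma(f)=(c^g_{u+2}-c^g_u)_u$ is the same in all modes. It also lies in a subspace of dimension at most $d$ that does not depend on $f$.

The vector $\sigma(f^*)=(2,\dots,2)$ is in the span of the vectors $\sigma(f)$, hence in the span of at most $d$ of them. One of these has at least $(R-2)/d$ non-zero entries. Each strict increase $c^g_s<c^g_{s+1}$ accounts for at most two such entries. For this $f$, every mode has at least $\rho$ strict increases. ∎

**Lemma 3** (Independent permutations). *Let $P$ be a polytope that is invariant under all permutations of the $N$ groups and has $F$ as a face. Suppose $\beta=\lfloor2\mu/\rho^m\rfloor\ge1$. Then $P$ has at least*

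$$\beta^{\rho^m}\,\big(R^m(N+1)\big)^{-mR}\,N^{-N_{\rm aux}}$$

*facet orbits. It also has a facet for which every defining inequality has at least $\rho^m$ different rows.*

*Proof.* A facet of $F$ determines its function $f$ on $F$ up to a positive factor. In each mode it therefore ranks the main groups by the value of $c_i^g(f)$, with equal values receiving equal ranks. The *table* of the facet records how many main groups have each vector of $m$ ranks. Permuting the main groups does not change the table.

Only one mode is used at a time. Applying a different permutation of the main groups to the coordinates of each mode thus maps $F$ onto itself. Starting from the facet of **Lemma 2**, we obtain a facet for every table with the same number of groups of each rank in each mode.

To count these tables, choose for each of the $\rho^m$ vectors in $\{1,\dots,\rho\}^m$ a number of groups between $1$ and $\beta$. This uses each rank of each mode at most $\rho^{m-1}\beta\le2\mu$ times, which is allowed. List the remaining groups, and give them the unused ranks in non-decreasing order in every mode. They receive at most $mR$ different rank vectors, so their own table has at most $(R^m(N+1))^{mR}$ possible values. The initial choice is recovered from that table and the full table. There are thus at least $\beta^{\rho^m}(R^m(N+1))^{-mR}$ tables.

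Each of these facets of $F$ is the intersection of $F$ with a facet of $P$. The permutations fixing every auxiliary group preserve $F$ and the tables. They form a subgroup of index at most $N^{N_{\rm aux}}$. Hence one orbit of facets of $P$ produces at most $N^{N_{\rm aux}}$ tables, which proves the first claim.

For the second claim, all $\rho^m$ rank vectors occur in each table constructed above, and groups with different rank vectors must have different rows. ∎

With $m,d,R$ fixed and $N_{\rm aux}$ bounded, the bound of **Lemma 3** is

$$\Omega\big(N^{\rho^m-mR-N_{\rm aux}}\big)\qquad\text{as }\mu\to\infty. \tag{3}$$

Every large $N$ can be reached by adding fewer than $2R$ idle groups.

### 5.2 Arbitrary weights

**Theorem 5.** *There are numbers $e_M=2^{(1/64-o(1))M^2}$ with the following property. For every large $M$ and all $N\ge N_0(M)$, some (SMKP) instance with non-negative integer weights has at least $N^{e_M}$ facet orbits. It also has a facet for which every defining inequality has at least $e_M$ different rows.*

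*Proof.* Let $n=\lfloor M/8\rfloor$, $m=n$, $d=5n$ and $R=U=2^n$. The square is linearized through a binary expansion, as in [9]. For $0\le h<n$, introduce counters $t_h,p_h,p'_h,q_h,q'_h$ and the equations

$$p_h+p'_h=Rt_h,\qquad q_h+q'_h=R(1-t_h),\qquad p_h+q_h=\sum_{l<h}2^lt_l. \tag{4}$$

In non-negative integers, these force $t_h\in\{0,1\}$ and $p_h=t_h\sum_{l<h}2^lt_l$, and they determine the other counters. So (4) has exactly one solution $v(u)$ for each $u=\sum_h2^ht_h\in\{0,\dots,R-1\}$. Its entries are at most $R$, and

$$u^2=\sum_h\big(4^ht_h+2^{h+1}p_h\big).$$

The construction of **Section 5.1** now uses $8n+1\le M+1$ levels. Any remaining levels will be unused.

Read the counters as numbers of groups, and let $y_{\mathrm{sel}(g)}$ be the number of groups at the selector level of mode $g$. Add to (4) the equations

$$y_{(g,\mathrm{off})}+y_{(g,\mathrm{on})}=2\mu R\,y_{\mathrm{sel}(g)}\quad(g\le m),\qquad \sum_gy_{(g,\mathrm{on})}=\mu\Big(1+2\sum_h2^ht_h\Big). \tag{5}$$

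Restrict the main groups to the on and off levels, and each auxiliary group to the levels allowed for it. The configurations satisfying (4) and (5) are then exactly the admissible ones.

Multiply the equations by successive powers of a large integer and add them. There are finitely many types, so for a large enough integer the resulting equation $\sum_{j\in J}W_jy_j=C$ has the same solutions among the types. Since $\sum_{j\in J}y_j=N$, we may subtract the smallest weight from every $W_j$ and adjust $C$. After sorting the levels, $0=W_0\le\dots\le W_M$, and this is an (SMKP) instance.

The capacity equation and the restrictions on levels define a face of its polytope, and that face is $F$. We have $N_{\rm aux}\le 8nR$ and $\rho\ge(2^n-2)/(10n)$. By **Lemma 3** and (3), both claims hold with

$$e_M=\rho^n-9n2^n-1=2^{n^2-O(n\log n)}.\qquad∎$$

Together with **Theorem 1**, this shows that the largest number of rows in a facet and the degree of the number of facet orbits are both $2^{\Theta(M^2)}$.

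### 5.3 Non-convex constraints

**Theorem 6.** *For every $c$ and all sufficiently large $N$, there is a set $K\subset\mathbb Z^{10}$ such that $P(N,K)$ has more than $N^c$ facet orbits.*

*Proof.* Take $m=3$, $d=1$, $U=R^2$ and $v(u)=u^2$, so that $M=10$. Let $K$ be the set of types of admissible configurations. Restricting each group to its allowed levels shows that $F$ is a face of $P(N,K)$. The exponent in (3) is at least $((R-2)/2)^3-R^2-5R-3$, which exceeds $c$ for a large constant $R$. ∎

### 5.4 Fixed weights

The weights in **Theorem 5** grow with $N$. When they are fixed, the degree is much smaller and can be found exactly.

**Theorem 7.** *Fix positive integers $w_1,\dots,w_M$. For all $N$ and all integers $C\ge W_M$, the (SMKP) polytope has $O(N^{M-1})$ facet orbits, with a constant depending only on the weights. For $M\ge2$, $w_1=\dots=w_M=1$ and $C=M\lfloor N/2\rfloor$, it has $\Theta(N^{M-1})$ facet orbits.*

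For the upper bound, an exchange argument shows that at most $M+1$ rows can occur many times in a facet. The lower bound comes from Gomory's fractional cuts [10]. The complete proofs are in **A.1** and **A.2**.

## 6 Conclusion

For identical groups with a fixed number of levels and a convex linking constraint, the whole integer hull has a description of polynomial size up to symmetry. A pattern-and-matching scheme can therefore be made exact, including for inequalities with large coefficients. The lower bounds show that complete lists of patterns can be very long, so practical implementations will still have to select among them.

The constant in the exponent $\Theta(M^2)$ remains between $1/64$ and $1$. The results also do not cover the full Hydro Unit Commitment problem, where reservoir bounds at every period break the symmetry between groups.

## References

[1] J. Bader, R. Hildebrand, R. Weismantel, R. Zenklusen. "Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix". *Mathematical Programming* 169 (2018).

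[2] M. Baes, T. Oertel, R. Weismantel. "Duality for mixed-integer convex minimization". *Mathematical Programming* 158 (2016).

[3] D. E. Bell. "A theorem concerning the integer lattice". *Studies in Applied Mathematics* 56 (1977).

[4] R. Chen, H. Zhu. "The complexity of recognizing facets for the knapsack polytope". *Mathematics of Operations Research*, doi:10.1287/moor.2024.0481.

[5] J. A. De Loera, R. Hemmecke, S. Onn, R. Weismantel. "N-fold integer programming". *Discrete Optimization* 5 (2008).

[6] M. Develin, B. Sturmfels. "Tropical convexity". *Documenta Mathematica* 9 (2004).

[7] J.-P. Doignon. "Convexity in cristallographical lattices". *Journal of Geometry* 3 (1973).

[8] H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

[9] F. Glover. "Improved linear integer programming formulations of nonlinear integer problems". *Management Science* 22 (1975).

[10] R. E. Gomory. "Some polyhedra related to combinatorial problems". *Linear Algebra and its Applications* 2 (1969).

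[11] M. Grötschel. "Cardinality homogeneous set systems, cycles in matroids, and associated polytopes". In: *The Sharpest Cut*. SIAM, 2004.

[12] A. Heintzmann, P. Bendotti, C. Rottner. "Two-phase Branch & Cut for the Symmetric Weight Matrix Knapsack polytope". Preprint hal-03992007, 2023.

[13] C. Hojny, C. Roy. "Computational aspects of lifted cover inequalities for knapsacks with few different weights". arXiv:2412.14919, 2024.

[14] H. W. Kuhn. "The Hungarian method for the assignment problem". *Naval Research Logistics Quarterly* 2 (1955).

[15] H. E. Scarf. "An observation on the structure of production sets with indivisibilities". *Proceedings of the National Academy of Sciences* 74 (1977).

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] L. A. Wolsey. "The b-hull of an integer program". *Discrete Applied Mathematics* 3 (1981).

## A Proofs and lemmas

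### A.1 Proof of the upper bound in Theorem 7

All constants in this proof depend only on the weights. Since $C\ge W_M$, the polytope is full-dimensional. By **Theorem 4**, every facet has an inequality $a\cdot z\le b$ with rows in a fixed finite set $\mathcal A$. Its orbit is determined by the multiplicities $N_\alpha$ of the rows $\alpha\in\mathcal A$.

Discard the $O(1)$ orbits defined by the capacity constraint or by $z_{ij}\ge0$ with $j\in J$. For any other facet, each group takes each level in some tight configuration.

**Reduced costs.** The linear relaxation has value

$$b+\gamma=\min_{\nu\ge0}\Big(\nu C+\sum_i\varphi_{\nu W}(a_i)\Big).$$

Here $\gamma>0$, because the facet is not defined by a constraint of the relaxation. Choose a minimizer $\nu$ that is zero or a breakpoint, so that it belongs to a fixed finite set. Put

$$r_j(\alpha)=\varphi_{\nu W}(\alpha)-\alpha_j+\nu W_j\ge0,\qquad Z(\alpha)=\{j:r_j(\alpha)=0\}.$$

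Every configuration satisfies

$$b-a\cdot z=\sum_ir_{j_i}(a_i)+\nu\,(C-W\cdot y(z))-\gamma. \tag{6}$$

An optimal vertex of the relaxation has at most one fractional group. Moving that group to the lightest level in its support gives a feasible configuration, so $\gamma$ is bounded. If $\nu$ were zero, this rounding would lose nothing and $\gamma$ would be zero. Hence $\nu>0$.

By (6), there is a constant $\kappa$ such that every tight configuration has unused capacity at most $\kappa$ and at most $\kappa$ groups outside their set $Z(a_i)$.

**Movable groups.** In a tight configuration, let $n^+$ be the number of groups at a level of $Z(a_i)$ other than the highest. Let $n^-$ be the number at a level of $Z(a_i)$ other than the lowest. Put

$$\Delta^+=\sum_iW_{\max Z(a_i)}-C,\qquad \Delta^-=C-\sum_iW_{\min Z(a_i)}.$$

With $\kappa'=\kappa(W_M+1)$, every tight configuration satisfies

$$n^\pm-\kappa'\le\Delta^\pm\le W_Mn^\pm+\kappa'. \tag{7}$$

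Let $\tau=W_M(2W_M+1)$ and $\Delta_0=W_M\tau+\kappa'$. Call a row $\alpha$ *frequent* if

$$N_\alpha>\Delta_0+\kappa'+\kappa+(M+1)(W_M+1).$$

A level $j\in Z(\alpha)$ is *available* for $\alpha$ if the following holds. For every group $i$ with a different row and every level $l$, some tight configuration has $i$ at level $l$ and a group of row $\alpha$ at level $j$.

Two different rows $\alpha,\alpha'$ occurring in the inequality cannot have a common available level $j$. Their reduced costs differ at some level $l$, say $r_l(\alpha)<r_l(\alpha')$. Take a tight configuration with a group of row $\alpha'$ at $l$ and a group of row $\alpha$ at $j$. Exchanging their levels keeps the configuration feasible and makes (6) negative, a contradiction.

**Available levels.** Let $\alpha$ be frequent. If $\Delta^+\le\Delta_0$, then (7) shows that $\max Z(\alpha)$ is available. If $\Delta^-\le\Delta_0$, then $\min Z(\alpha)$ is available.

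Otherwise $n^+,n^-\ge\tau$ in every tight configuration, and we claim that every $j\in Z(\alpha)$ is available. Take a tight configuration with the prescribed group $i$ at level $l$. At least $W_M+1$ groups of row $\alpha$ share a level $h\in Z(\alpha)$. If $h=j$ we are done. Suppose $h>j$, the case $h<j$ being symmetric.

Among the groups counted by $n^+$, at least $2W_M+1$ would gain the same weight $\delta\in\{1,\dots,W_M\}$ by moving to the top of their set $Z(a_{i'})$. Move $\delta$ groups of row $\alpha$ from $h$ to $j$. Then move up $W_h-W_j$ of the groups just found, chosen different from these $\delta$ groups and from $i$. The total weight and the reduced costs are unchanged, so the new configuration is tight. This proves the claim.

**Counting.** There are $O(1)$ choices for $\nu$, for the set of frequent rows, and for the multiplicities of the other rows.

Suppose $\Delta^+,\Delta^->\Delta_0$ and some frequent row has $|Z(\alpha)|\ge2$. The sets $Z(\alpha)$ of frequent rows are disjoint, so there are at most $M$ frequent rows. Their multiplicities have a prescribed sum, which leaves $O(N^{M-1})$ choices.

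In all other cases one of $\Delta^+,\Delta^-$ is bounded in absolute value. This follows from (7) if one of them is at most $\Delta_0$. If both exceed $\Delta_0$, only infrequent rows contribute to

$$\Delta^++\Delta^-=\sum_i\big(W_{\max Z(a_i)}-W_{\min Z(a_i)}\big),$$

so both are bounded. The frequent rows then have pairwise distinct available levels $j(\alpha)$ with

$$\sum_\alpha N_\alpha=N-O(1),\qquad\sum_\alpha N_\alpha W_{j(\alpha)}=C+O(1),$$

where the sums run over the frequent rows. There are at most $M+1$ of them, and the weights $W_{j(\alpha)}$ are distinct. If there are at least two, these relations determine two multiplicities from the others, up to $O(1)$ choices. If there is at most one, there are $O(1)$ choices in total. This again leaves $O(N^{M-1})$ choices. ∎

### A.2 Proof of the lower bound in Theorem 7

Here $W_j=j$, and $N$ is large. The face $F_C$ defined by $\sum_ij_i=C$ is invariant under permutations. It is therefore enough to find $\Omega(N^{M-1})$ orbits of facets of $F_C$.

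Choose shifts $s_i\in\{0,\dots,M-1\}$ with $\sum_is_i\equiv1\pmod M$, at most $N/(4M)$ of which are non-zero. Let $t_i\in\{0,\dots,M-1\}$ be the residue of $j_i-s_i$ modulo $M$. On $F_C$ we have $\sum_it_i\equiv-1\pmod M$, so

$$\sum_it_i\ge M-1 \tag{8}$$

is valid. It is a linear inequality in $z$.

Every vector $t$ with sum $M-1$ or $2M-1$ is realized in $F_C$. Indeed, at most $N/(4M)+2M$ groups have $s_i+t_i\not\equiv0$, and their levels are forced. The equation $\sum_ij_i=C$ then prescribes how many of the other groups are at level $M$ rather than $0$. This number lies between $N/2-N/(4M)-2M-1$ and $N/2$, so both levels occur, and any choice of the groups at level $M$ is allowed. In particular, (8) defines a non-empty proper face.

Let $f=\sum_if_i(j_i)$ be constant on this face. Take a group $i$ and another group $l$ with $s_l=0$. There is a tight configuration with one of them at level $0$ and the other at level $M$. Exchanging them shows that $f_i(M)-f_i(0)$ is the same for all groups. After subtracting a multiple of $\sum_ij_i$, we may assume that $f_i$ depends only on the residue of $j_i$.

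Then $f$ equals a constant plus $\sum_i\psi_i(t_i)$, with $\psi_i(0)=0$. Start from a tight configuration with $t_i=t\ge1$, $t_l=0$ and the remainder on a third group. Transferring one unit from $t_i$ to $t_l$ gives

$$\psi_i(t)-\psi_i(t-1)=\psi_l(1)\qquad\text{for all } i\ne l.$$

Hence $\psi_i(t)=\theta t$ for a common $\theta$. Every equation holding on the face is thus a combination of (8) at equality and $\sum_ij_i=C$. So (8) defines a facet of $F_C$.

This facet determines the shifts. Indeed, $s_i$ is the only residue of $j_i$ that occurs in tight configurations together with every residue of a given other group. Different multisets of shifts therefore give different orbits. The multiplicities of $1,\dots,M-1$ can be chosen freely up to $N/(4M^2)$, subject to one congruence modulo $M$. This gives $\Omega(N^{M-1})$ orbits. ∎
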